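# The Cluster Variation Method with Fixed Regions and Growing Alphabets Is Either Convex or Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

Pakzad and Anantharam proved that the Kikuchi free energy is convex when the overcounting factors have a nonnegative sum over every up-set of regions. We prove a computational converse. Fix any collection of regions that is closed under nonempty intersection or, more generally, is totally connected and totally balanced. Let the input consist of the alphabet size $q$ and the energy tables. If the up-set condition holds, convexity gives a polynomial-time algorithm for the minimum free energy. We show that if it fails, then no polynomial-time algorithm approximates the Kikuchi partition function within a factor $q^{1/(\log\log q)^c}$, unless P = NP. Here $c$ is an absolute constant. The bound is nearly tight, since a factor $q^{O(1)}$ is always achievable. It already applies to some collections whose minimal graph has only two loops. The result concerns the global minimum of the free energy, and not the search for an arbitrary stationary point.

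## 1 Introduction

Many problems of inference and statistical physics ask for the partition function of a product of local kernels. The Kikuchi approximation method (Kikuchi, 1951; Yedidia et al., 2005) estimates it by minimizing a free energy over locally consistent distributions on a collection $R$ of regions. Whoever chooses $R$ would like to know whether this minimization can be carried out efficiently.

**Example 1.** Place four variables, each with $q$ values, on a cycle, and let $R$ consist of the vertices and the edges. The free energy is convex, so its minimum can be computed in polynomial time. Now add one chord. The true partition function can still be evaluated with $O(q^3)$ arithmetic operations. We will see that its Bethe approximation is now hard to estimate even within an almost polynomial factor. □

**Example 2.** Let $R$ consist of the $2\times2$ plaquettes of a grid of variables, together with their intersections. The minimization is easy for the $3\times3$ grid. It stays easy when any number of such grids are glued at their central variable, although each copy adds a loop. For the $3\times4$ grid we obtain the same hardness as in Example 1. □

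The easy cases are explained by Theorem 3 of (Pakzad and Anantharam, 2003): the free energy is convex if no up-set of $R$ has a negative sum of overcounting factors. Their Theorem 17 deduces that the cluster variation method is convex when its minimal graph has at most one loop. Heskes (2006) developed related convexity criteria. Converses for two-level region graphs were proved in (Watanabe and Fukumizu, 2011) and (Loh and Wibisono, 2014). Failure of convexity, however, leaves open whether some other method finds the minimum.

In this paper we classify the complexity of the problem for every fixed totally connected and totally balanced $R$, with the alphabet size as part of the input. Unless P = NP, a single negative up-set rules out any polynomial-time estimate of the minimum free energy to within $\log q/(\log\log q)^c$. An error of $O(\log q)$ is obtained by ignoring the entropy altogether. Thus, in this setting, the sufficient condition of Pakzad and Anantharam already covers every tractable collection of regions.

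Earlier algorithmic work has different aims. Double-loop algorithms (Yuille, 2002) descend to stationary points. Shin (2014) finds approximate stationary points of sparse binary models, and Weller and Jebara (2014) approximate the global Bethe minimum of attractive binary pairwise models. On the negative side, exact entropy minimization over polytopes is NP-hard (Kovačević et al., 2012). Bethe optima are also related to operator norms (Galanis et al., 2015), and many norm problems are NP-hard (Hillar and Lim, 2013). Hardness of exact minimization for some $R$ is therefore to be expected. Our contribution is to treat every $R$ in the class, with a nearly optimal gap. We know of no earlier classification of this kind.

The proof uses several existing ideas. Marginal constraints are known to encode general linear programs (De Loera and Onn, 2006; Průša and Werner, 2015). We need an encoding that works on prescribed regions and also controls their entropies. We build it from graph covers, whose relation to local consistency is studied in (Vontobel, 2013), and from the secret sharing scheme of (Ito et al., 1987). The gap comes from the probabilistically checkable proofs of (Dinur et al., 2015).

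Section 2 sets up the problem, and Section 3 states the dichotomy. In Section 4 we extract a graph with at least two loops from any violation of the convexity condition. In Section 5 we use this graph to turn the Kikuchi problem into entropy minimization under linear equations. Section 6 completes the lower bound.

## 2 Problem Setup

Let $x_i$, $i\in[N]:=\{0,\dots,N-1\}$, be variables with values in $[q]$. Let $R$ be a collection of nonempty subsets of $[N]$, called *regions*, whose union is $[N]$. For $s\subseteq[N]$ put $\mathcal F(s):=\{r\in R: s\subseteq r\}$. The *overcounting factors* are the integers $c_r$ determined by

$$\sum_{r\in\mathcal F(s)}c_r=1\qquad\text{for all } s\in R. \tag{1}$$

An *up-set* is a set $U\subseteq R$ such that $\mathcal F(r)\subseteq U$ whenever $r\in U$. We regard it as a graph in which comparable regions are adjacent. Its connected components are again up-sets, and no edge joins two disjoint up-sets. Put

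$$\chi(U):=\sum_{r\in U}c_r .$$

Then $\chi(\mathcal F(r))=1$ for $r\in R$, and $\chi(U\cup V)=\chi(U)+\chi(V)-\chi(U\cap V)$.

**Definition.** $R$ is *totally connected* if $\mathcal F(s)$ is connected for every nonempty subset $s$ of a region. It is *totally balanced* if $\chi(\mathcal F(s))=1$ for every such $s$. □

The cluster variation method uses collections closed under nonempty intersection. These have both properties, because each such $\mathcal F(s)$ has a least element (Pakzad and Anantharam, 2003, Proposition 2).

Let $\Delta_R^K$ be the polytope of families $b=\{b_r\}$ of distributions on the $\mathbf x_r$ such that $b_r$ is a marginal of $b_{r'}$ whenever $r\subset r'$. We call these families *consistent*. Given energies $E_r(\mathbf x_r)\in\mathbb Q\cup\{+\infty\}$, corresponding to kernels $e^{-E_r}$, define

$$F_R^K(b):=\sum_{r\in R}\sum_{\mathbf x_r}b_r(\mathbf x_r)E_r(\mathbf x_r)-\sum_{r\in R}c_rH(b_r),\qquad F^*:=\min_{b\in\Delta_R^K}F_R^K(b).$$

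Here $H$ is entropy, logarithms are natural, and $0\cdot\infty=0$. The *Kikuchi partition function* is $e^{-F^*}$. A value of infinite energy is *forbidden*, and $b\in\Delta_R^K$ is *feasible* if it gives no mass to forbidden values.

**Problem:** For a fixed $R$, given $q$ and the full tables of the $E_r$, with finite entries written in binary, estimate $F^*$. □

All implied constants, and the degrees of all polynomials, may depend on $R$. The true partition function is a sum of $q^N$ terms, which is polynomially many.

## 3 Complexity of the Kikuchi Approximation Problem

### 3.1 The Dichotomy

The convexity condition of Pakzad and Anantharam is

$$\chi(U)\ge0\qquad\text{for every up-set } U\subseteq R. \tag{C}$$

**Theorem 1.** *There is an absolute constant $c$ such that the following holds for every totally connected and totally balanced $R$.*

*A) If (C) holds, then $F^*$ can be computed to within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

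*B) If (C) fails and P ≠ NP, then no polynomial-time algorithm computes $F^*$ to within*

$$\frac{\log q}{(\log\log q)^c}$$

*on all instances with $q$ large and $F^*$ finite. This holds for instances with energies in $\{0,\infty\}$, and also for instances whose energies are all finite integers written in binary.*

Part A is a consequence of known results. Under (C) the function $F_R^K$ is convex on the feasible set (Pakzad and Anantharam, 2003, Theorem 3). That set is an explicitly given rational polytope, and $F_R^K$ can be evaluated to any precision in polynomial time. The ellipsoid method, applied in the affine hull of the polytope, therefore gives the algorithm (Grötschel et al., 1988, Section 4.3). The rest of the paper proves part B.

For any $R$, the entropy term has absolute value at most $N\sum_r|c_r|\log q$. Minimizing the energy alone is a linear program, and gives $F^*$ to within $O(\log q)$. So only a factor $O((\log\log q)^c)$ is lost in part B.

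**Corollary 2.** *The conclusion of part B holds in the following cases, and that of part A holds for the other members of the two families.*

*(1) $R$ consists of the vertices and edges of a graph, some component of which has at least two independent cycles.*

*(2) $R$ consists of the plaquettes of an $a\times b$ grid of variables ($a,b\ge2$) and their nonempty intersections, and $(a-2)(b-2)\ge2$.*

*Proof.* Both families are closed under nonempty intersection. In (1), a component with $n$ vertices and $e$ edges is an up-set with $\chi=n-e$. If every component has at most one cycle, (C) holds by the proof of Corollary 4 in (Pakzad and Anantharam, 2003), applied to each component.

In (2), plaquettes and interior vertices have factor $1$, and shared edges have factor $-1$. The plaquettes and shared edges form an up-set with $\chi=1-(a-2)(b-2)$. If $(a-2)(b-2)\le1$, the plaquettes form a path or a four-cycle. Each shared edge can then be matched to its own plaquette, which gives (C). □

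The same matching proves (C) for the glued grids of Example 2, whose common center has factor $1$.

### 3.2 Reduction to Complexes

Call $R$ a *complex* if it contains every nonempty subset of each region. Its *restriction* to $X\subseteq[N]$ is the complex $R[X]:=\{r\in R:r\subseteq X\}$, with its own overcounting factors.

**Lemma 3.** *Let $R$ be totally connected and totally balanced, and let $\bar R$ be the complex of nonempty subsets of its regions. Then $R$ satisfies (C) if and only if $\bar R$ does. Moreover, an instance on any restriction $\bar R[X]$, with energies in $\{0,\infty\}$, can be converted in polynomial time to such an instance on $R$ with the same $q$ and $F^*$.*

*Proof.* Extend $c$ by zero to $\bar R$. By total balance this extension satisfies (1) for $\bar R$. The up-sets of $R$ are exactly the intersections of $R$ with up-sets of $\bar R$, so the first claim follows.

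Let $b\in\Delta_R^K$ and $s\in\bar R$. By total connectivity, all the $b_r$ with $r\supseteq s$ have the same $s$-marginal. This identifies $\Delta_R^K$ with $\Delta_{\bar R}^K$ and preserves the entropy term. An energy on $s$ can be added to the energy of any region containing $s$.

To pass from $\bar R[X]$ to $\bar R$, forbid all values but $0$ for the variables outside $X$. Then $H(b_r)=H(b_{r\cap X})$. The coefficient of $H(b_\tau)$, for $\tau\in\bar R[X]$, becomes $\sum_{r:\,r\cap X=\tau}c_r$. These coefficients satisfy (1) for $\bar R[X]$. □

In Sections 4 and 5, $R$ is a complex. Note that $\mathcal F(\sigma)\cap\mathcal F(\tau)=\mathcal F(\sigma\cup\tau)$, and that this up-set either is empty or has $\chi=1$.

## 4 Graphical Representation of a Negative Up-Set

### 4.1 Frames

Let $\sigma_1,\dots,\sigma_m$ be regions, called *generators*. For $r\in R$ put $T(r):=\{v:\sigma_v\subseteq r\}$, and define the up-sets

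$$U:=\{r:|T(r)|\ge1\},\qquad U^+:=\{r:|T(r)|\ge2\}.$$

For a nonempty set $I$ of indices, write $\sigma_I:=\bigcup_{v\in I}\sigma_v$ and $U_I:=\bigcup_{v\in I}\mathcal F(\sigma_v)$. We write $U_{-v}$ for the union of all the $\mathcal F(\sigma_w)$ with $w\ne v$. Inclusion–exclusion gives

$$\chi(U)=\sum_{I\neq\emptyset:\ \sigma_I\in R}(-1)^{|I|-1}, \tag{2}$$

$$\chi(U)=\chi(U_{-v})+1-\chi(\mathcal F(\sigma_v)\cap U^+). \tag{3}$$

**Definition.** A *block* is a component of $U^+$. A *port at $v$* is a component of $\mathcal F(\sigma_v)\cap U^+$. A port *avoids* the variable $i$ if none of its regions contains $i$. The bipartite multigraph $G$ has the indices $v$ and the blocks as vertices. Each port at $v$ gives one edge, from $v$ to the block containing that port. □

**Definition.** The generators form a *frame* if

- **(F1)** $\chi(U)<0$;
- **(F2)** $G$ is connected, has minimum degree at least two, and is not a cycle;
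- **(F3)** every variable is avoided by some port. □

Condition (F1) will supply an entropy term of the wrong sign. Condition (F2) will let us impose equations on the masses of configurations. Condition (F3) will let these equations compare configurations that differ in any one variable.

### 4.2 Existence of Frames

**Lemma 4.** *If $U$ is a connected up-set and every up-set contained in $U$ has $\chi\ge0$, then $\chi(U)\le1$.*

*Proof.* Take an inclusion-minimal counterexample $U$, so $\chi(U)\ge2$. Use its minimal elements as generators. Join $v$ and $w$ when $\sigma_v\cup\sigma_w\in R$. Then $U_I$ is connected exactly when $I$ is connected in this graph. Also $U_I\ne U$ whenever $I$ omits an index. If $m\le2$, then (2) gives $\chi(U)=1$. Hence $m\ge3$.

Suppose $v$ is a cut vertex. The indices are then covered by two proper connected sets $I,I'$ that meet only in $v$ and have no edge between $I\setminus\{v\}$ and $I'\setminus\{v\}$. Thus $U_I\cap U_{I'}=\mathcal F(\sigma_v)$, and minimality gives $\chi(U)\le1+1-1$, a contradiction.

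So every $U_{-v}$ is connected and has $\chi(U_{-v})\le1$. The last up-set in (3) has $\chi\ge0$. It follows that $\chi(U)=2$ and $\chi(U_{-v})=1$ for every $v$. Therefore the regions with $T(r)=\{v\}$ contribute exactly $1$ to $\chi(U)$, for each $v$. This gives $\chi(U^+)=2-m<0$, contrary to the hypothesis. □

**Proposition 5.** *If a complex violates (C), then one of its restrictions has a frame.*

*Proof.* Replace the complex by a restriction $R$ that violates (C), but none of whose proper restrictions does.

*Step 1: large minimal non-regions.* Suppose some set $Y\notin R$ of variables, with $|Y|\ge4$, has all its nonempty proper subsets in $R$. In $R[Y]$, take the sets $Y\setminus\{i,j\}$, $i\ne j$, as generators. Each block is a single region $Y\setminus\{i\}$. The graph $G$ is the complete graph on $Y$ with every edge subdivided, and $\chi(U)=|Y|-\binom{|Y|}{2}<0$. A port consisting of the region $Y\setminus\{i\}$ avoids $i$. So this is a frame, and from now on we assume that no such $Y$ exists.

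*Step 2: a minimal negative up-set.* Choose an inclusion-minimal up-set $U$ with $\chi(U)<0$, and use its minimal elements as generators. Then $U$ is connected, and hence so is $G$. By Lemma 4, every connected up-set properly contained in $U$ has $\chi\le1$.

Since $\chi(U_{-v})\ge0$, equation (3) gives $\chi(\mathcal F(\sigma_v)\cap U^+)\ge2$. So there are at least two ports at each $v$. Every block contains ports at two different indices, by the definition of $U^+$.

Suppose $G$ is a cycle. Each block then has ports at just two indices $v,w$. It must equal $\mathcal F(\sigma_v\cup\sigma_w)$, and no region contains three generators. There are $m$ blocks, so (2) gives $\chi(U)=m-m=0$, a contradiction. This proves (F1) and (F2).

We next show that if $i\notin\sigma_v$, then some port at $v$ avoids $i$. Suppose not. All the ports at $v$ then lie in the component $V$ of $\mathcal F(\sigma_v)\setminus\{\sigma_v\}$ that contains $\sigma_v\cup\{i\}$. Hence $U_{-v}\cap V=\mathcal F(\sigma_v)\cap U^+$. Since $\chi(V)\le1$, comparison with (3) gives

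$$\chi(U_{-v}\cup V)\le\chi(U)<0.$$

This up-set omits $\sigma_v$, contradicting the minimality of $U$.

Thus every variable either is avoided by a port or belongs to all the generators.

*Step 3: variables common to all generators.* Let the generators satisfy (F1) and (F2), and let $i$ belong to all of them. Put $\tau_v:=\sigma_v\setminus\{i\}$. These sets are nonempty, since otherwise $U=\mathcal F(\{i\})$ would have $\chi=1$.

The restriction obtained by deleting $i$ satisfies (C). Apply (2) to the $\sigma_v$ in $R$ and to the $\tau_v$ in that restriction. The two sums differ, so some $I$ has $\tau_I\in R$ and $\sigma_I\notin R$. Choose such an $I$ minimal. Then $|I|\ge2$, and $\sigma_{I\setminus\{v\}}\in R$ for every $v\in I$.

Let $Y\subseteq\sigma_I$ be a minimal nonempty set outside $R$. It contains $i$, because $\tau_I\in R$. For each $v\in I$ it also contains an element of $\sigma_v\setminus\sigma_{I\setminus\{v\}}$. These $|I|+1$ elements are distinct. By Step 1, $|Y|\le3$, so $I$ is a pair $\{v,w\}$.

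Replace $\sigma_v,\sigma_w$ by $\tau_v,\tau_w$. Every union of two or more generators is unchanged, except for the union of this pair, which becomes a region. By (2), $\chi(U)$ decreases by one.

The new $U^+$ is the union of the old one with $\mathcal F(\tau_v\cup\tau_w)$. These two up-sets are disjoint: every region of the first contains $i$, and no region of the second does. So all old blocks and ports are unchanged, and there is one new block, which is a port at both $v$ and $w$. These new ports avoid $i$. The graph $G$ gains a path from $v$ to $w$ and still satisfies (F2).

Any other variable common to all the generators remains so. Repeating this step for each of them gives (F3). □

### 4.3 A Cover with Removable Edges

Let $G$ satisfy (F2), so that its cycle rank $\ell$ is at least two. Choose a spanning tree. Give each edge $\kappa$ a *shift* $a_\kappa\in\mathbb Z^\ell$, equal to zero on the tree and to distinct standard basis vectors on the other edges.

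For $\Gamma=\mathbb Z_M^\ell$, the cover $\widetilde G$ has vertex set $V(G)\times\Gamma$. If $\kappa$ joins the index $v$ to the block $\beta$, then for each $t\in\Gamma$ an edge $(\kappa,t)$ joins $(v,t)$ to $(\beta,t+a_\kappa)$. This cover is connected.

**Lemma 6.** *For every $d$ there are an $M$ and a set $S$ of edges of $\widetilde G$ such that $S$ contains $d$ edges over each edge of $G$, and $\widetilde G-S$ is connected.*

*Proof.* First consider the cover with $\mathbb Z^\ell$ in place of $\Gamma$. Fix an edge $\kappa$ at $v$. We find a closed walk in this cover that uses some edge over $\kappa$ exactly once. It will be the lift, starting at $(v,0)$, of a commutator $\gamma_1\gamma_2\gamma_1^{-1}\gamma_2^{-1}$ of closed walks at $v$. Let $g_1,g_2$ be their total shifts. Every cycle of $G$ has a nonzero total shift.

If $\kappa$ is not a bridge, let $\gamma_1$ be a cycle starting with $\kappa$. Let $\gamma_2$ stay in $G-\kappa$, going to a cycle, around it, and back. The lift crosses $(\kappa,0)$ and $(\kappa,g_2)$ once each.

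If $\kappa$ is a bridge, each side contains a cycle, since the minimum degree is at least two. Let $\gamma_1$ go around a cycle on the side of $v$. Let $\gamma_2$ cross $\kappa$, go around a cycle on the other side, and return. Now $g_1,g_2$ are nonzero with disjoint supports. The lift crosses $\kappa$ at the four distinct positions $g_1$, $g_1+g_2$, $g_2$, $0$.

Choose $d$ translates of the walk for each $\kappa$, all pairwise vertex-disjoint. Take $M$ so large that reduction modulo $M$ is injective on their union. Put into $S$ one singly used edge over $\kappa$ from each translate. The ends of each removed edge remain joined by the rest of its walk. □

## 5 Entropy Minimization as a Kikuchi Problem

Throughout this section $R$ is a complex on $[N]$ with a fixed frame. Every value that is not forbidden has energy zero.

### 5.1 Enforcing Linear Equations

Suppose we are given finite alphabets $\mathcal X_i$ and a finite set $\Omega$ of *atoms*. Each atom $\omega$ has a configuration $\xi(\omega)\in\prod_i\mathcal X_i$ and one of at most $d$ *colors*. We are also given equations $p(P)=p(P')$ for a distribution $p$ on $\Omega$. Here $P,P'\subseteq\Omega$ are disjoint and may be empty. We assume the following.

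- **(E1)** For each $v$, an atom is determined by its color and by $\xi_{\sigma_v}(\omega)$.
- **(E2)** Each atom occurs in at most $d$ equations.
- **(E3)** For each equation there is a variable $i$ such that the configurations of the atoms in $P\cup P'$ agree outside $i$.

Write $\xi_r(p)$ for the law of $\xi_r(\omega)$ when $\omega\sim p$.

**Proposition 7.** *One can construct in polynomial time an instance in which variable $i$ takes values in $\mathcal X_i\times\mathcal Y_i$, with $|\mathcal Y_i|$ bounded in terms of $R$ and $d$, and which has the following property. A consistent family $b'$ on the alphabets $\mathcal X_i$ is the projection of a feasible family if and only if some solution $p$ of the equations satisfies*

$$b'_r=\xi_r(p)\qquad\text{for all }r\in U. \tag{4}$$

*Proof.* Take $\Gamma$ and $S$ from Lemma 6. A *state* is a pair $z=(\omega,t)\in\Omega\times\Gamma$. Write $\xi(z):=\xi(\omega)$ and $z+a:=(\omega,t+a)$.

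*Relations on ports.* Assign each equation to a port $\kappa$ that avoids its variable $i$, using (E3) and (F3). For each atom $\omega$ of the equation, reserve at $\kappa$ a state $(\omega,t)$ with $(\kappa,t)\in S$. By (E2) we can do this without reserving a state twice at the same port. Let $\widehat P$ and $\widehat P'$ be the states reserved for $P$ and $P'$.

Define a symmetric relation $\sim_\kappa$ on states. A state not reserved at $\kappa$ is related only to itself. A state of $\widehat P$ is related exactly to the states of $\widehat P'$, and conversely. By the choice of the port,

$$z\sim_\kappa z'\ \Longrightarrow\ \xi_r(z)=\xi_r(z')\quad\text{for every region } r\in\kappa. \tag{5}$$

*Words and shares.* A *word at $v$* consists of a state $z_v$ and, for each port $\kappa$ at $v$, a state $z_\kappa\sim_\kappa z_v$. By (5), all entries of a word have the same configuration on $\sigma_v$. The *tag* of the word lists the colors and $\Gamma$-coordinates of its entries. By (E1), a word is determined by its tag and that common configuration.

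Encode the tags in $\mathbb Z_D$, where $D$ depends only on $R$ and $d$. Variable $i$ holds a main symbol $x_i\in\mathcal X_i$ and, for each $v$ with $i\in\sigma_v$, a *share* $u_{v,i}\in\mathbb Z_D$.

Regions outside $U$ are unconstrained. A value on $r\in U$ is allowed exactly when the following hold.

1. For each $v\in T(r)$, the pair $\big(\mathbf x_{\sigma_v},\sum_{i\in\sigma_v}u_{v,i}\big)$ is the configuration and tag of a word at $v$.
2. If $T(r)=\{v\}$, then $\mathbf x_r=\xi_r(z_v)$.
3. If $|T(r)|\ge2$, let $\kappa(v)$ be the port at $v$ containing $r$. The states $z_{\kappa(v)}+a_{\kappa(v)}$, $v\in T(r)$, all equal one state $z(r)$, and $\mathbf x_r=\xi_r(z(r))$.

*Necessity.* Let $b$ be feasible. The word at $v$ is a function of the variables in $\sigma_v$, so it has the same law in every region containing $\sigma_v$. Comparable regions of $U^+$ lie in a common port. By rule 3, the law of $z(r)$ therefore depends only on the block $\beta$ containing $r$. Call it $\pi_\beta$. It is also the law of $z_\kappa+a_\kappa$ for every port $\kappa$ in $\beta$. Let $\pi_v$ be the law of $z_v$.

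Let $\kappa$ join $v$ to $\beta$, and let $(\kappa,t)\notin S$. For every $\omega$, the events $z_v=(\omega,t)$ and $z_\kappa=(\omega,t)$ coincide. Hence

$$\pi_v(\omega,t)=\pi_\beta(\omega,t+a_\kappa).$$

Since $\widetilde G-S$ is connected, there is a distribution $p$ on $\Omega$ such that all the $\pi_v$ and $\pi_\beta$ equal

$$\pi(\omega,t):=p(\omega)/|\Gamma|. \tag{6}$$

Each $z_\kappa$ then has law $\pi$ as well. For an equation assigned to $\kappa$, the events $z_v\in\widehat P$ and $z_\kappa\in\widehat P'$ coincide. This gives $p(P)=p(P')$. Rules 2 and 3 give (4).

*Sufficiency.* Let $p$ be a solution, let $b'$ satisfy (4), and define $\pi$ by (6). For each port $\kappa$ there is a coupling of $\pi$ with itself supported on $\sim_\kappa$. It is the identity on unreserved states, and it exchanges each $\widehat P$ with its $\widehat P'$, which has the same mass.

Draw $z_v\sim\pi$, and draw the $z_\kappa$ from these couplings, conditionally independently given $z_v$. This defines a law $\nu_v$ on words at $v$, under which every entry has law $\pi$.

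We define $b_r$ by a sampling procedure.

- If $T(r)=\emptyset$, draw $\mathbf x_r$ from $b'_r$.
- If $T(r)=\{v\}$, draw a word from $\nu_v$ and set $\mathbf x_r=\xi_r(z_v)$.
- If $|T(r)|\ge2$, draw $z\sim\pi$ and set $\mathbf x_r=\xi_r(z)$. Independently for each $v\in T(r)$, draw a word from $\nu_v$ conditioned on $z_{\kappa(v)}+a_{\kappa(v)}=z$.

In every case, choose the shares for each $v\in T(r)$ uniformly subject to their sum being the tag. Choose all remaining shares independently and uniformly. The resulting values are allowed, and $b_r$ projects to $b'_r$. Since $\pi$ is invariant under shifts, the word at any $v\in T(r)$ has law $\nu_v$.

It remains to check consistency for $r\subset r'$. If $v\notin T(r)$, then $r$ misses at least one share for $v$. The shares for $v$ that it does contain are uniform and independent of everything else in $r$, under both $b_r$ and $b_{r'}$. So it suffices to compare the joint law of $\mathbf x_r$ and the words indexed by $T(r)$.

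If $|T(r)|\ge2$, then $r$ and $r'$ lie in the same port at each $v\in T(r)$, and the two procedures agree. If $T(r)=\{v\}$, both procedures give a word of law $\nu_v$ with $\mathbf x_r=\xi_r(z_v)$; when $|T(r')|\ge2$ this uses (5). If $T(r)=\emptyset$, the claim follows from the consistency of $b'$. □

### 5.2 Isolating the Negative Entropy Term

The regions outside $U$ may have positive factors that outweigh $\chi(U)$. We remove their influence by hiding the relevant random variable from them with a secret sharing scheme. A minimizer of the free energy has no reason to use uniform randomness in such a scheme, so we force it to do so by means of Proposition 7.

**Definition.** Let $A:=\mathbb Z_Q^3$, where $Q\ge3$, with unit vectors $e_1,e_2,e_3$. A *local system* $\mathcal L$ assigns to each cell $s\in A$ at most two equations

$$\sum_{e\in P}y(s-e)=\sum_{e\in P'}y(s-e),$$

where $P,P'$ are disjoint subsets of $\{0,e_1,e_2,e_3\}$. We require that some probability distribution $y$ on $A$ solves the system. Let $h(\mathcal L)$ be the least entropy of such a solution. □

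**Proposition 8.** *From $\mathcal L$ one can construct, in time polynomial in $Q$, an instance on $R$ with energies in $\{0,\infty\}$ such that*

$$F^*=|\chi(U)|\,h(\mathcal L)-W(Q)+O(1).$$

*The number $W(Q)$ and the alphabet size $q$ depend only on $R$ and $Q$, and $Q\le q\le Q^{O(1)}$.*

*Proof.* Let $\mathcal B:=(R\setminus U)\cup\{\emptyset\}$. For $\rho\in A^{\mathcal B}$ put

$$s(\rho):=\sum_{B\in\mathcal B}\rho_B,\qquad \rho^{(i)}:=(\rho_B)_{B\not\ni i}.$$

Giving $\rho^{(i)}$ to variable $i$ is the scheme of (Ito et al., 1987). A region of $U$ is contained in no $B\in\mathcal B$, so it sees every coordinate of $\rho$. A region $r\notin U$ does not see $\rho_r$.

For $e\in A$, let $e^B\in A^{\mathcal B}$ have $e$ in coordinate $B$ and zero elsewhere. Let $\mathcal E$ be the set of all the $e_j^B$, and fix $g_0\in\mathcal E$. The atoms are the triples $(\rho,g,k)$ with $g\in\mathcal E$ and $0\le k\le N$. Such an atom has color $(g,k)$ and configuration

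$$\xi_i(\rho,g,k):=\begin{cases}(\rho+g)^{(i)},& i<k,\\ \rho^{(i)},& i\ge k.\end{cases}$$

For every $r\in U$, the color and $\xi_r$ together determine $\rho$. In particular (E1) holds.

First impose the equations

$$p(\rho,g,k)=p(\rho,g,k+1)\quad(k<N),\qquad p(\rho,g,0)=p(\rho,g_0,0)\quad(g\ne g_0).$$

They satisfy (E3). They say that the color is uniform and independent of $\rho$. Let $f$ be the law of $\rho$.

For a fixed $\rho$, the atoms $(\rho,g_0,0)$ and $(\rho-g,g,N)$, $g\in\mathcal E$, all have the same configuration. Through them we may impose equations among $f(\rho)$ and the $f(\rho-g)$ while respecting (E3). For every $\rho$ impose

$$f(\rho-e_j^B)=f(\rho-e_j^\emptyset)\qquad(B\ne\emptyset,\ j=1,2,3).$$

Also impose the equations of the cell $s=s(\rho)$, with $y(s-e)$ replaced by $f(\rho-e^\emptyset)$. The number of colors and the number of equations per atom are bounded in terms of $R$. So Proposition 7 applies with $d=O(1)$.

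The differences $e_j^B-e_j^\emptyset$ generate the kernel of $\rho\mapsto s(\rho)$. The solutions are therefore exactly

$$f(\rho)=y(s(\rho))\,|A|^{1-|\mathcal B|},\qquad y\text{ a solution of }\mathcal L. \tag{7}$$

For $r\in U$, the configuration $\xi_r$ determines $\rho$ once the color is known, and it is a function of $\rho$ and the color. Since the color takes $O(1)$ values,

$$H(\xi_r(p))=H(y)+(|\mathcal B|-1)\log|A|+O(1). \tag{8}$$

For $r\notin U$, equation (7) shows that the coordinates of $\rho$ other than $\rho_r$ are jointly uniform. Hence $\xi_r(p)$ is a law $\mu_r$ that depends on neither $y$ nor $\mathcal L$.

By Proposition 7, the projection of a feasible family is specified by two independent choices. The first is a solution $y$, which determines $b'_r$ for $r\in U$. The second is a consistent family on $R\setminus U$ that equals $\mu_r$ on each region $r$ contained in a member of $U$. The set of second choices is compact and contains $\{\mu_r\}$. It depends only on $R$ and $Q$. Let $W_0(Q)$ be the maximum of $\sum_{r\notin U}c_rH(b'_r)$ over this set.

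Discarding the shares changes each regional entropy by $O(1)$. Using (8), we obtain

$$-F^*=\max_y\chi(U)H(y)+\chi(U)(|\mathcal B|-1)\log|A|+W_0(Q)+O(1).$$

Since $\chi(U)<0$, this is the stated formula. Finally, embed every alphabet in $[q]$ with $q:=D^mQ^{3|\mathcal B|}$, and forbid the unused values. □

## 6 Hardness of Approximation

We use the following form of Theorem 5.1 of (Dinur et al., 2015).

**Theorem 9** (Dinur, Harsha and Kindler)**.** *There is a constant $c_0$ such that satisfiability has a polynomial-time verifier with the following properties on inputs of length $n$. It uses $O(\log n)$ random bits to choose $k=O(\log\log n)$ distinct positions in a proof over an alphabet of polynomial size. The symbol in the first position determines the only acceptable symbols in the others. A satisfiable input has a proof that is always accepted. For an unsatisfiable input, every proof is accepted with probability at most*

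$$\delta=\exp\big(-\log n/(\log\log n)^{c_0}\big).$$

Call the $J=n^{O(1)}$ random strings *tests*. The accepting answers to all tests can be listed in polynomial time. We may assume that each test has one, since otherwise the input is unsatisfiable.

**Lemma 10.** *From an input of length $n$ one can compute in polynomial time a local system $\mathcal L$, with $n\le Q\le n^{O(1)}$, and a number $h_0$ with the following properties. If the input is satisfiable, then $h(\mathcal L)\le h_0+O(1)$. Otherwise*

$$h(\mathcal L)\ge h_0+\tfrac1k\log\tfrac1\delta-O(1).$$

*Proof.* Form a zero-one matrix $C$ as follows. Its $n_1$ columns are the pairs (test, accepting answer). Its $n_2$ rows are first the $J$ tests and then the *labels*, which are the pairs (queried position, symbol). A column has ones in the row of its test and in the rows of its $k$ labels. Put $n_0:=\max(n,n_1,n_2)$, $Q:=n_0^4$ and $L:=Q-1-n_1$.

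The *inner cells* are $(a,b,0)$ and $(a,b,1)$ for $1\le a\le n_2$ and $1\le b\le n_1$. The *tail cells* are $(a,b,1)$ for label rows $a$ and $n_1<b<Q$; for these put $C_{ab}=0$. Impose $y(s)=0$ on every other cell. On inner and tail cells impose

$$\begin{aligned}
y(a,b,0)&=y(a-1,b,0) &&(a\ge2),\\
y(a,b,1)&=y(a,b-1,1)+C_{ab}\,y(a,b,0),\\
y(a,n_1,1)&=y(a-1,n_1,1)&&(2\le a\le J).
\end{aligned}$$

The first line copies weights $\lambda_b:=y(1,b,0)$ down the columns. The second computes the entries of $C\lambda$ and repeats each label entry $L$ times in the tail. The third says that every test has the same total weight $w$. Normalization forces $w>0$. Thus solutions correspond exactly to choices of a distribution on the accepting answers of each test.

Given such a choice, draw a uniform test, an answer from its distribution, and a uniform one of its $k$ queries. Let $(\Pi,V)$ be the resulting position and symbol. A tail cell in row $a$ has mass $Jkw\Pr[(\Pi,V)=a]$. So the tail has total mass $LJkw$, and its conditional entropy is $H(\Pi,V)+\log L$.

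There are at most $2n_0^2$ inner cells, each of mass at most $Jw$. Their total mass is therefore $O(Q^{-1/2})$. Since any distribution on $A$ has entropy at most $3\log Q$,

$$H(y)=H(\Pi)+H(V\mid\Pi)+\log L+O(1).$$

The law of $\Pi$ depends only on the verifier and its input. Let $h_0$ be $H(\Pi)+\log L$, computed to within $1$.

If the input is satisfiable, answer every test according to a correct proof. Then $H(V\mid\Pi)=0$.

Suppose it is unsatisfiable. Sample a proof by drawing the symbol at each position independently from the law of $V$ given that position. A test accepts with probability equal to the sum, over its accepting answers, of $\prod_{t=1}^k\Pr[V=v_t\mid\Pi=\pi_t]$, where $(\pi_t,v_t)$ are the labels of the answer. This sum is at least the average of the same products under the chosen distribution of answers. Averaging over tests and applying Jensen's inequality gives

$$\delta\ge\exp\big(-k\,H(V\mid\Pi)\big).$$

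This proves the second bound. □

*Proof of Theorem 1, part B.* Put $c:=c_0+2$, and suppose a polynomial-time algorithm has error at most $\varepsilon(q):=\log q/(\log\log q)^c$ for energies in $\{0,\infty\}$. By Lemma 3 and Proposition 5, it gives such an algorithm for a complex with a frame.

Construct $\mathcal L$ by Lemma 10. Let $\mathcal L_0$ be the system with the same $Q$ and the equations $y(s)=0$ for $s\ne0$, so that $h(\mathcal L_0)=0$. Apply Proposition 8 to both systems and run the algorithm on the two instances. The term $W(Q)$ cancels in the difference. Since $|\chi(U)|\ge1$, we obtain $h(\mathcal L)$ with error at most

$$2\varepsilon(q)+O(1)=O\big(\log n/(\log\log n)^{c_0+2}\big).$$

The gap in Lemma 10 is $\Omega\big(\log n/(\log\log n)^{c_0+1}\big)$. For large $n$ this decides satisfiability, so P = NP.

It remains to remove the infinite energies. Take an instance on the original $R$ with energies in $\{0,\infty\}$ and finite $F^*$. Let $\nu$ be its number of table entries. The entropy term is bounded in absolute value by $H_0:=qN\sum_r|c_r|$, so $|F^*|\le H_0$. Replace $\infty$ by $\Lambda:=2H_0\,\nu!$, which has polynomially many digits. Call the new free energy $F_\Lambda$. Its minimum is at most $F^*$.

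The polytope $\Delta_R^K$ is defined by constraints with coefficients $0,\pm1$. By Cramer's rule, each nonzero coordinate of a vertex is at least $1/\nu!$. Write any $b\in\Delta_R^K$ as $(1-\theta)b^0+\theta b^1$, where $b^0$ is a mixture of feasible vertices and $b^1$ is a mixture of the others. The energy of $b$ is at least $2\theta H_0$. Each $H(b_r)$ is within $\log2$ of $(1-\theta)H(b_r^0)+\theta H(b_r^1)$. Hence

$$F_\Lambda(b)\ge(1-\theta)F^*+\theta H_0-O(1)\ge F^*-O(1).$$

The minimum changes by only $O(1)$, so the same reduction applies. □

**Remark.** The sliding scale conjecture (Bellare et al., 1993) asks for a verifier with $k=O(1)$, a polynomial alphabet and $\delta=n^{-\Omega(1)}$. With such a verifier, the proof above gives hardness for error $\eta\log q$, for some $\eta>0$ depending on $R$. This would match the linear programming bound up to a constant.

The lower bound has three limits. It does not cover collections that fail to be totally connected or totally balanced. Its finite energies have polynomial length but need not have polynomial magnitude. Finally, it does not show that fixed points of generalized belief propagation are hard to find. It does show that, unless P = NP, no polynomial-time method can guarantee pseudo-marginals whose free energy is within the stated error of the minimum. □
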